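# Sharp Lower Bounds for Identifying Linear Constraints under Unknown Non-Gaussian Measurement Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector in $\mathbb R^d$ obeys $m$ unknown linear relations and is measured with noise whose covariance is unknown apart from its support. A recent guarantee bounds the operator-norm error of the recovered subspace by $\kappa\sqrt{m(d+\ell)/n}$, where $e^{-\ell}$ is the failure probability and $\kappa$ bounds the inverse of the moment map. With known noise covariance, the rate is $\sqrt{(d+\ell)/n}$. We determine how much of this gap is unavoidable, for bounded spectra, worst-case supports, and estimators given a close initial guess of the noise covariance.

For sub-Gaussian data, the minimax error is of order $\sqrt{(d+\kappa^2m\ell)/n}$ once $n\gtrsim\kappa^4m(d+\kappa^2m\ell)$. Thus the factor $\kappa^2m$ can be removed from the dimension term, but no estimator removes it from the confidence term. Nearly the full factor $m$ persists for diagonal noise. For sub-exponential data with $d/4\le m\le 3d/4$, the minimax error at constant confidence is of order $\kappa d^{3/4}/\sqrt n$ once $n\gtrsim\kappa^6d^{3/2}$. Not knowing the noise covariance then raises the sample complexity from $d$ to $d^{3/2}$, even for bounded $\kappa$.

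## 1 Introduction

Balance equations are often learned from sensor records. One observes $n$ independent copies of $y=x+\epsilon$, where $Ax=0$ for an unknown $A\in\mathbb R^{m\times d}$, and estimates $\operatorname{row}(A)$. Building on iterative PCA (Narasimhan & Shah, 2008), Anonymous (2027) introduced GenEVD for the case in which $\operatorname{Cov}(\epsilon)$ is unknown, possibly singular, and supported on a given set. Their Theorem 8 gives the sub-Gaussian error bound

$$\kappa\sqrt{m(d+\ell)/n},\qquad \ell:=\log(1/\delta).\tag{1}$$

Their lower bound uses Gaussian data with known noise covariance, so it does not measure the cost of learning that covariance. Three questions remain.

**Question 1: The Factor $\sqrt m$.** This factor enters (1) through a conversion between matrix norms and looks like an artifact. For ordinary PCA, Gaussian and sub-Gaussian data admit the same rate. Is that still true when the noise covariance is unknown?

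**Question 2: Diagonal Noise.** HeteroPCA and its deflated version (Zhang et al., 2022; Zhou & Chen, 2025) handle diagonal noise with independent coordinates and an incoherent signal. Zhang et al. prove a dimension-free perturbation bound under incoherence. Does a well-conditioned moment map give the same protection?

**Question 3: Heavier Tails.** A covariance matrix can be estimated at rate $\sqrt{(d+\ell)/n}$ under bounded kurtosis alone (Abdalla & Zhivotovskiy, 2024; Oliveira & Rico, 2024). When the noise covariance is known, the constraint subspace inherits this rate. Does it do so otherwise?

The answer to each question is no. Table 1 summarizes the rates.

**Table 1:** Order of $n\times(\text{operator-norm error})^2$ for sufficiently large $n$. Lower bounds are worst case over supports. The last row has constant confidence and $d/4\le m\le3d/4$.

| Noise covariance | Data | Rate | Status |
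|---|---|---|---|
| Known | Sub-exponential | $d+\ell$ | Earlier upper bound |
| Unknown | Sub-Gaussian | $\kappa^2m(d+\ell)$ | Upper bound for GenEVD |
| Unknown | Gaussian | $d+\kappa^2(m+\ell)$ | Upper bound, Remark 1 |
| Unknown | Sub-Gaussian | $d+\kappa^2m\ell$ | **Sharp**, Theorems 1 and 4 |
| Unknown | Sub-exponential | $\kappa^2d^{3/2}$ | **Sharp**, Theorems 3 and 4 |

### 1.1 Our Approach Hides a Rank-One Change in a Flat Matrix

We choose the support so that a rank-one change in the signal loadings appears in the data only as a covariance change spread over many directions. Gaussian data reveal such a change through its Frobenius norm. Dependent noise can conceal it much better.

The ingredients are classical: Hadamard sign patterns, anchor variables in the spirit of Anderson & Rubin (1956), and the identification of twisted convolution with matrix multiplication. It is also well known that Gaussian mixtures can have poorly concentrated quadratic forms; see, for example, Diakonikolas et al. (2024). Our contribution is to build well-conditioned models that force every estimator to rely on such forms.

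### 1.2 Contributions and Guarantees

1. **The confidence term is necessary.** The bound (1) is sharp in $\kappa,m,n$ and $\delta$ when $\ell\ge d$, even within the basin and sample-size conditions of GenEVD.
2. **Diagonal noise does not remove it.** Every exponent of $m$ below $1/2$ is attained with diagonal noise and bounded $\kappa$.
3. **Sub-exponential noise can require $d^{3/2}$ samples.** This holds at constant confidence.
4. **Matching upper bounds.** A simplified GenEVD iteration attains both worst-case rates under the sample-size conditions of Theorem 4.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms. The norm $\|M\|_{(4)}$ is the $\ell_4$ norm of the largest $\min(2m,d)$ singular values, so
$$\|M\|\le\|M\|_{(4)}\le\min\{(2m)^{1/4}\|M\|,\ \|M\|_4\},\qquad \|M\|_4\le\|M\|_F .$$
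The constants $c,C$ and those hidden by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

## 2 Problem Formulation

**Observation model.** The vectors $x$ and $\epsilon$ are centered and uncorrelated, with covariances $L$ and $N$. Put $\Sigma_y=L+N$ and $r=\operatorname{rank}L=d-m\ge1$. Let $P$ project onto $\operatorname{Null}(L)$, so $P=A^{\mathsf T}A$ when $A$ has orthonormal rows. The matrix $N$ lies in the space $\mathbb S_{\mathcal S}$ of symmetric matrices that vanish outside a known support $\mathcal S$. The sample covariance is $S_y=n^{-1}\sum_ty_ty_t^{\mathsf T}$.

**Assumption 1 (Tails).** For all $u$, $\|\langle y,u\rangle\|_{\psi}\le K\sqrt{u^{\mathsf T}\Sigma_yu}$, where $K$ is a sufficiently large absolute constant. We take $\psi=\psi_2$ in the *sub-Gaussian* class and $\psi=\psi_1$ in the *sub-exponential* class.

**Assumption 2 (Bounded spectra).** The nonzero eigenvalues of $L$ lie in $[3,20]$, $N\preceq2I$, and $\Sigma_y\succeq I/2$.

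**Assumption 3 (Conditioning).** Let $\Phi$ be the moment map, which sends the free entries of $D\in\mathbb S_{\mathcal S}$ to $ADA^{\mathsf T}$. Then $\kappa_\Phi:=1/\sigma_{\min}(\Phi)\le\kappa$.

**Assumption 4 (Initialization).** A given $N_{\rm init}\in\mathbb S_{\mathcal S}$ satisfies $\|N-N_{\rm init}\|_{(4)}\le\rho$.

The sub-Gaussian class satisfies all four assumptions of Anonymous (2027), including their spectral cap, and has an injective moment map.

**Problem of Interest.** Fix $m$, $\mathcal S$ and $N_{\rm init}$, all known to the estimator. The minimax error is the infimum of those $t$ for which some estimator has $\mathbb P(\|\widehat P-P\|>t)\le\delta$ throughout the class. Let $\mathcal R_{\rm sg}$ and $\mathcal R_{\rm se}$ be its suprema over $(\mathcal S,N_{\rm init})$ for the two classes. Throughout, $0<\rho\le1$, $0<\delta\le1/8$, and $m,\kappa\ge C_0$ for a large absolute constant $C_0$.

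**The moment update.** Define
$$\gamma(P):=\min_{D\in\mathbb S_{\mathcal S},\ \|D\|_F=1}\|PDP\|_F,\qquad \Psi_P(M):=\arg\min_{D\in\mathbb S_{\mathcal S}}\|P(M-D)P\|_F .$$
The map $\Psi_P$ is linear and fixes $\mathbb S_{\mathcal S}$. Since each off-diagonal parameter occurs twice in $D$,
$$\kappa_\Phi\le1/\gamma(P)\le\sqrt2\,\kappa_\Phi,\qquad \|\Psi_P(M)\|_F\le\|PMP\|_F/\gamma(P).\tag{2}$$

## 3 Limits of Recovery with Unknown Noise Covariance

We give three lower bounds and then the matching estimator. In every hard instance, the signal is Gaussian and independent of the noise.

### 3.1 The Factor $\sqrt m$ Is Necessary in the Confidence Term

**Theorem 1 (Sub-Gaussian lower bound).** *For every $d>m$ and every $n$,*
$$\mathcal R_{\rm sg}\gtrsim\min\Big\{\rho,\ \sqrt{\frac{d+\kappa^2m\ell}{n}}\Big\}.$$

The term $\kappa^2m\ell$ already arises with one latent factor and a mixture of two centered Gaussians as noise. Appendix B gives the proof.

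GenEVD assumes an operator-norm basin of radius of order $1/(\kappa\sqrt m)$ and $n\gtrsim\kappa^4m^2(d+\ell)$. Taking $\rho$ to be that radius places our class inside its basin. At those sample sizes, Theorem 1 gives a lower bound of order $\kappa\sqrt{m\ell/n}$, which matches (1) when $\ell\ge d$.

### 3.2 Diagonal Noise Retains Almost the Same Factor

**Theorem 2 (Diagonal lower bound).** *Let $0<\alpha\le1/8$, $\kappa\ge C_0/\alpha$, $m=2^{h+1}-1$ for an integer $h$, and $d=2m-1$. For the diagonal support and $N_{\rm init}=I$, the sub-Gaussian minimax error is at least*
$$c\min\big\{\rho,\ m^{-1/2},\ m^{1/2-\alpha}\sqrt{\ell/n}\big\}.$$

The relations are indexed by a binary tree. A variance change at the root cancels level by level and leaves only small changes at the leaves. The signal is not incoherent, and the noise coordinates are uncorrelated but dependent, so the guarantees for HeteroPCA do not apply. Appendix C gives the proof.

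### 3.3 Sub-Exponential Noise Creates a $d^{3/2}$ Barrier

**Theorem 3 (Sub-exponential lower bound).** *If $d/4\le m\le3d/4$, then for every $n$,*
$$\mathcal R_{\rm se}\gtrsim\min\big\{\rho,\ \kappa d^{3/4}/\sqrt n\big\}.$$

For fixed $\kappa$ and $\rho$, a sufficiently small constant error therefore requires $n\gtrsim d^{3/2}$.

The support turns a loading vector $v$ of length about $b^2\asymp d$ into a cross-covariance $M(v)\otimes I_b$. We realize it with products of Gaussian vectors, so that the $b$ copies of $M(v)$ carry no more information than one. Appendix D gives the proof.

### 3.4 An Alternating Algorithm Matches Both Limits

The following variant of GenEVD uses an ordinary eigenproblem and omits the positive semidefinite projection.

> **Algorithm 1.** Set $N_1=N_{\rm init}$. For $k=1,\dots,T$, let $P_k$ project onto the bottom-$m$ eigenspace of $S_y-N_k$, and set $N_{k+1}=\Psi_{P_k}(S_y)$. Return $P_T$.

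**Theorem 4 (Matching upper bounds).** *There are absolute constants $c_0,C>0$ such that, for every support, $\rho\le c_0/\kappa$ and $T\ge2+\log n$, the following hold.*

*(i) In the sub-Gaussian class, if $n\ge C\kappa^4m(d+\kappa^2m\ell)$, then with probability at least $1-\delta$,*
$$\|P_T-P\|\lesssim\sqrt{(d+\kappa^2m\ell)/n}.$$

*(ii) In the sub-exponential class, if $n\ge C\kappa^6d^{3/2}$, then with probability at least $7/8$,*
$$\|P_T-P\|\lesssim\kappa d^{3/4}/\sqrt n.$$

For $\rho=c_0/\kappa$ and these sample sizes, both rates are below $\rho$. Hence (i) matches Theorem 1, and (ii) matches Theorem 3 at $\delta=1/8$. This basin contains an operator-norm ball of radius of order $1/(\kappa m^{1/4})$.

The proof uses the second-order cancellation of Anonymous (2027). Measured in the Schatten-4 norm, it gives a contraction with no dimension factor. Appendices E and F give the details.

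## 4 Conclusion

A well-conditioned moment map does not make the noise covariance free to learn. Under sub-Gaussian tails, the product $\kappa^2md$ in the GenEVD guarantee is avoidable, while $\kappa^2m\log(1/\delta)$ is not. Under sub-exponential tails, with $d/4\le m\le3d/4$ and bounded $\kappa$, the worst-case local sample complexity is of order $d^{3/2}$. We do not determine the minimax rates below the sample sizes of Theorem 4, or for each individual support.

# Supplementary Material

Appendix A collects the tools for the lower bounds, which are proved in Appendices B–D. Appendices E and F prove the upper bounds.

## A Lower-Bound Toolbox

An estimator whose error is less than half the separation between hypotheses yields a correct test. We combine this observation with two standard bounds (Tsybakov, 2009, Chapter 2).

- **Two points.** Every test between two laws with Kullback–Leibler divergence $k$ errs under one of them with probability at least $e^{-k}/4$.
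- **Fano.** If $M\ge16$ laws each have divergence at most $(\log M)/4$ from a common law, every test errs under one of them with probability at least $1/2$.

By comparison of volumes, a ball of radius $\tau$ in $\mathbb R^k$ contains $2^k$ points at mutual distance at least $\tau/2$.

**Lemma 5 (Mixtures conceal small operator-norm changes).** *Let $L_0,L_1\succeq0$ have norm at most $20$, and let $\frac34I\preceq N_0,N_1\preceq2I$. Put $\Sigma_i=L_i+N_i$. Suppose that $\|\Sigma_1-\Sigma_0\|\le\zeta$, where $0<\zeta\le1/4$ and $n\zeta^2\le\ell/16$. Then there are two sub-Gaussian models with these covariances such that every test based on $n$ samples errs under one of them with probability greater than $\delta$.*

*Proof.* Put $W=(\Sigma_1-\Sigma_0)/(2\zeta)$, so $\|W\|\le1/2$. In model $i\in\{0,1\}$, draw $x\sim\mathcal N(0,L_i)$. Independently, draw a sign $\sigma$ with mean $2\zeta i$, and then draw
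$$\epsilon\mid\sigma\sim\mathcal N(0,\ \Sigma_0-L_i+\sigma W).$$
This is valid because $\Sigma_0-L_i\succeq I/2$, and it gives $\operatorname{Cov}(\epsilon)=N_i$.

In both models, $y\mid\sigma\sim\mathcal N(0,\Sigma_0+\sigma W)$, so Assumption 1 holds. By data processing, the divergence of model 1 from model 0 is at most that of the signs, which is at most $4\zeta^2$. Finally, $e^{-4n\zeta^2}/4\ge\delta^{1/4}/4>\delta$ for $\delta\le1/8$. ∎

**Anchored models.** Given a matrix $U$ with $r_0$ columns, put
$$\Lambda=\begin{bmatrix}I_{r_0}\\I_{r_0}\\I_{r_0}\\U\end{bmatrix},\qquad L(U)=\Lambda\Lambda^{\mathsf T},$$
and let $P(U)$ project onto $\operatorname{Null}(L(U))$. Call the first $3r_0$ coordinates *anchors* and the others *ordinary*. Choose a set $\mathcal E$ of *free* positions of $U$ and a set $\mathcal O$ of unordered pairs of distinct ordinary coordinates. The support $\mathcal S$ consists of all pairs except:

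1. pairs of anchors from different identity blocks;
2. pairs formed by ordinary coordinate $i$ and anchor $f$ of the first block, where $(i,f)\notin\mathcal E$;
3. the pairs in $\mathcal O$.

Write $\Pi_{\mathcal O}$ for the restriction of a matrix to $\mathcal O$.

**Lemma 6 (Anchoring).** *Let $\|U\|,\|U'\|\le4$.*

*(i) The nonzero eigenvalues of $L(U)$ lie in $[3,19]$, and $\|P(U)-P(U')\|\gtrsim\|U-U'\|$.*

*(ii) If $U-U'$ is supported on $\mathcal E$, then $L(U)-L(U')$ vanishes on pairs of types 1 and 2.*

*(iii) Let $0<\eta\le1$. If $\|\Pi_{\mathcal O}(XU^{\mathsf T}+UX^{\mathsf T})\|_F\gtrsim\eta\|X\|_F$ for every $X$ supported on $\mathcal E$, then $\gamma(P(U))\gtrsim\eta$.*

*Proof.* (i) The eigenvalues are those of $3I+U^{\mathsf T}U$. For a unit vector $e$ and any $w$,
$$|(U'-U)e|\le|U'e-Uw|+4|e-w|\le5|\Lambda'e-\Lambda w|.$$
The minimum of $|\Lambda'e-\Lambda w|$ over $w$ is $|P\Lambda'e|=|(P-P')\Lambda'e|\lesssim\|P-P'\|$.

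(ii) These entries of $L(U)$ are constants or non-free entries of $U$.

(iii) Let $D\in\mathbb S_{\mathcal S}$ and $o=\|PDP\|_F$. The matrix $Y=D-PDP$ satisfies $PYP=0$, so $Y=W\Lambda^{\mathsf T}+\Lambda W^{\mathsf T}$ for some $W$ with row blocks $W_1,W_2,W_3,X$. Subtracting $\Lambda(W_1-W_1^{\mathsf T})/2$ from $W$ leaves $Y$ unchanged, so we may take $W_1$ symmetric.

Outside $\mathcal S$, the matrix $Y$ has Frobenius norm at most $o$. Pairs of type 1 give $\|W_a+W_b^{\mathsf T}\|_F\le o$ for $a\ne b$. The identity
$$2W_1=(W_1+W_2^{\mathsf T})+(W_1+W_3^{\mathsf T})^{\mathsf T}-(W_2+W_3^{\mathsf T})^{\mathsf T}$$
then gives $\|W_a\|_F\lesssim o$ for all $a$. Pairs of type 2 contain the non-free entries of $X+UW_1^{\mathsf T}$, so $\|X_{\mathcal E^c}\|_F\lesssim o$. Pairs of type 3 now give $\eta\|X_{\mathcal E}\|_F\lesssim o$. Hence $\|D\|_F\le o+\|Y\|_F\lesssim o/\eta$. ∎

By (2), choosing $\eta=C/\kappa$ in (iii) ensures Assumption 3.

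**Padding.** Appending zero rows to $U$, with no free positions, increases $m$ and preserves Lemma 6. Appending independent noise-free $\mathcal N(0,3)$ coordinates, untouched by $\mathcal S$, increases $r$. The second operation changes neither $\gamma$, nor projector distances, nor divergences. We describe the anchored models before the second operation and take $N_{\rm init}=I$ there.

## B Proof of Theorem 1

*Step 1: the confidence term.* Let $p$ be the largest power of two with $2p+1\le m$. Let $F$ be the symmetric orthogonal $p\times p$ Walsh matrix. Its column indexed by $0$ is $u=\mathbf 1/\sqrt p$. The other columns form a matrix $F_J$, and each has $p/2$ entries equal to $-1/\sqrt p$.

Use one factor and two groups of ordinary coordinates, $R$ and $J$, indexed by the rows and columns of $F_J$. Set
$$U(v)=\begin{bmatrix}\eta u\\ v\end{bmatrix},\qquad\mathcal O=\{(i,j)\in R\times J:F_{ij}<0\},\qquad \eta=C/\kappa\le1,$$
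with the positions in $J$ free. Pad to the required $m$ and $d$.

If $X$ has free entries $\xi$, the $(i,j)$ entry of $XU^{\mathsf T}+UX^{\mathsf T}$ is $\eta u_i\xi_j$. The restriction to $\mathcal O$ has Frobenius norm $\eta|\xi|$. Lemma 6 therefore gives $\kappa_\Phi\le\kappa$ for all $|v|\le1$.

Take $v=\tau\mathbf 1/\sqrt{p-1}$, $L_0=L(U(0))$ and $L_1=L(U(v))$. On $\mathcal O$,
$$(L_1-L_0)_{ij}=\eta v_j/\sqrt p=-\eta F_{ij}v_j .$$
Let $Z$ be the symmetric matrix whose only nonzero blocks are the $(R,J)$ block $-\eta F_J\operatorname{diag}(v)$ and its transpose. By Lemma 6(ii), $L_1-L_0-Z\in\mathbb S_{\mathcal S}$. Set
$$N_0=I,\qquad N_1=I-(L_1-L_0-Z).$$
Then $\|N_1-I\|_F\lesssim\tau$, and the two projectors are at least $c\tau$ apart. The observation covariances differ by $Z$, and
$$\|Z\|=\eta\tau/\sqrt{p-1}\lesssim\tau/(\kappa\sqrt m).$$
Choose $\tau=c\min\{\rho,\kappa\sqrt{m\ell/n}\}$ with $c$ small. Both covariance pairs satisfy Assumptions 2–4, and Lemma 5 gives $\mathcal R_{\rm sg}\gtrsim\tau$.

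*Step 2: the dimension term.* If $r<m$, then $d\le2m$ and Step 1 suffices. Otherwise consider the regression model
$$y=(e_1\langle\beta,z\rangle+\epsilon',\ z),\qquad z\sim\mathcal N(0,3I_r),\quad\epsilon'\sim\mathcal N(0,I_m),$$
with $z$ and $\epsilon'$ independent. Let $\mathcal S$ be the first $m$ diagonal positions and $N_{\rm init}=N=I_m\oplus0$.

The relations are the rows of $[I_m,\,-e_1\beta^{\mathsf T}]$. For $|\beta|\le c$, this gives $\gamma\ge1/2$, and all the assumptions hold. The argument of Lemma 6(i) gives projector separation $\gtrsim|\beta-\beta'|$. The divergence from $\beta=0$ is $3|\beta|^2/2$ per sample. Fano's bound, applied to $2^r$ points in a ball of radius $c\min\{1,\sqrt{r/n}\}$, gives $\mathcal R_{\rm sg}\gtrsim\min\{1,\sqrt{d/n}\}$.

The larger of the two lower bounds proves the theorem. ∎

## C Proof of Theorem 2

*Step 1: the relations.* Index $\mathbb R^m$ by the complete binary tree of depth $h$, and put $\beta^2=2^{-1/2-\alpha}$. Let $B\in\mathbb R^{m\times d}$ have the column $e_{\rm root}$ and, for each other node $v$, the two columns
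$$(e_v\pm\beta e_{{\rm parent}(v)})/\sqrt2 .$$
The matrix $BB^{\mathsf T}$ is diagonal with entries in $[1,3]$. Let $P$ project onto $\operatorname{row}(B)$, and put $Q=I-P$.

For a diagonal $D$ with entries $D_{\rm root}$ and $D_v^\pm$, put $\theta_{\rm root}=D_{\rm root}$ and $\theta_v=(D_v^++D_v^-)/2$. The possibly nonzero entries of $BDB^{\mathsf T}$ are
$$(BDB^{\mathsf T})_{vv}=\theta_v+\beta^2\sum_{w\text{ child of }v}\theta_w,\qquad (BDB^{\mathsf T})_{v,{\rm parent}(v)}=\tfrac\beta2(D_v^+-D_v^-),$$
together with their transposes. Summation over children has operator norm $\sqrt2$, so the diagonal has Euclidean norm at least $(1-2^{-\alpha})|\theta|$. Consequently $\gamma(P)\gtrsim\alpha$.

*Step 2: the concealed direction.* Take $D_{\rm root}=1$ and $D_v^\pm=(-2\beta^2)^{-{\rm depth}(v)}$. Then $\|D\|=1$ and
$$\|D\|_4^4\le2\sum_{j\ge0}2^{-j(1-4\alpha)}\lesssim1.$$
The matrix $BDB^{\mathsf T}$ is diagonal and vanishes except at the leaves. Therefore
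$$\|PDP\|\le\mu:=2^{-h(1/2-\alpha)}\asymp m^{\alpha-1/2}.$$
Let $e\in\mathbb R^d$ be the coordinate vector of the root column. Since $De=e$ and $|Pe|^2\ge1/3$, we have $\|PDQ\|\ge1/\sqrt3-\mu\ge1/4$.

*Step 3: the hypotheses.* Put $V=Q+\frac\tau4(PDQ+\frac12QDQ)$ and
$$L_0=4Q,\quad N_0=I,\qquad L_1=4VV^{\mathsf T},\quad N_1=I-\tau D .$$
For small $\tau$, the matrix $V=VQ$ has rank $r$ and Assumption 2 holds. Let $P'$ project onto $\operatorname{Null}(L_1)$. Since $\|V-Q\|\lesssim\tau$ and $(P-P')V=\frac\tau4PDQ$, we have $\|P-P'\|\asymp\tau$.

We check Assumption 3 for $P'$. Summation over children is nilpotent, with $(h+1)$-st power zero. The Neumann series in Step 1 therefore also gives $\gamma(P)\gtrsim1/(h+1)$. For $\tau\le cm^{-1/2}$, it follows that
$$\gamma(P')\ge\gamma(P)-2\|P-P'\|\ge\gamma(P)/2\gtrsim\alpha .$$

Expanding $L_1$ gives $(L_1+N_1)-(L_0+N_0)=-\tau PDP+O(\tau^2)$ in operator norm. Choose
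$$\tau=c\min\{\rho,\ m^{-1/2},\ \mu^{-1}\sqrt{\ell/n}\}.$$
Assumption 4 holds because $\|D\|_4\lesssim1$. Since $\tau\le\mu$, the covariance difference has norm $O(\tau\mu)$. Lemma 5 completes the proof. ∎

## D Proof of Theorem 3

Let $p=b^2$, with $b=2^k$, be the largest power of four satisfying $6p+1\le\min(m,r)$. Then $p\asymp d$. Index the Walsh matrix by $\mathbb G=\mathbb F_2^k\times\mathbb F_2^k$, so that $F_{ij}=(-1)^{i\cdot j}/b$. Define $u$ and $F_J$ as in Appendix B.

*Step 1: twisted convolution.* For $v\in\mathbb R^{\mathbb G}$ with $v_0=0$, put $\hat v=Fv$ and
$$Y(v)=F\operatorname{diag}(v)F,\qquad\text{so that}\qquad Y(v)_{ij}=\hat v_{i+j}/b .$$
For $a=(a',a'')\in\mathbb G$, define a $b\times b$ matrix by $T_ae_t=(-1)^{a''\cdot t}e_{t+a'}$. The matrices $T_a/\sqrt b$ form an orthonormal basis of $\mathbb R^{b\times b}$, and we use it to identify that space with $\mathbb R^{\mathbb G}$. There are signs $\omega_{ij}$ such that $T_{i+j}T_j=\omega_{ij}T_i$. Define
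$$Z(v)_{ij}=\omega_{ij}Y(v)_{ij},\qquad M(v)=\frac1b\sum_a\hat v_aT_a .$$
Then $M(v)T_j=\sum_iZ(v)_{ij}T_i$. Thus $Z(v)$ is the matrix of left multiplication by $M(v)$, and
$$\|Z(v)\|_F=\|Y(v)\|_F=|v|,\qquad\|M(v)\|_F^2=|v|^2/b.\tag{3}$$

*Step 2: the support.* Use $p+1$ factors and four groups $R,J,K_+,K_-$ of ordinary coordinates. The group $J$ is indexed by $\mathbb G\setminus\{0\}$ and the others by $\mathbb G$. In that order, set
$$U(v)=\begin{bmatrix}\eta Y(v)&\eta u\\F_J^{\mathsf T}&v_J\\I_p&0\\-I_p&0\end{bmatrix},\qquad\eta=C/\kappa\le1,\quad|v|\le\tau\le c .$$
Then $\|U(v)\|\le4$. The positions occupied by $\eta Y(v)$ and $v_J$ are free. Let $\mathcal O$ consist of:

- the pairs $(i,j)\in R\times J$ with $F_{ij}<0$;
- the pairs $(i,j)\in R\times K_+$ with $\omega_{ij}=1$;
- the pairs $(i,j)\in R\times K_-$ with $\omega_{ij}=-1$.

This model has $6p+1$ relations and $p+1$ factors, so it can be padded to the required dimensions.

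To check the conditioning, let $X$ have free blocks $\Xi$ and $\xi$, and put $o=\|\Pi_{\mathcal O}(XU^{\mathsf T}+UX^{\mathsf T})\|_F$. The pairs in $R\times K_\pm$ contain every entry of $\Xi$ up to sign, so $\|\Xi\|_F\le o$. The entries in $R\times J$ are $(\Xi F_J)_{ij}+\eta u_i\xi_j$, so $\eta|\xi|/\sqrt2\le o+\|\Xi\|_F\le2o$. Lemma 6(iii) gives $\kappa_\Phi\le\kappa$ for every such $v$.

*Step 3: the covariances.* Write $L_v=L(U(v))$. Its entries in $R\times J$ are $\eta(F_{ij}+1/b)v_j$, which vanish on $\mathcal O$. On the remaining pairs of $\mathcal O$, its entries are $\eta Z(v)_{ij}$.

Let $\widetilde Z_v$ be the symmetric matrix whose $(R,K_+)$ and $(R,K_-)$ blocks both equal $\eta Z(v)$, and which vanishes outside these blocks and their transposes. By Lemma 6(ii) and (3),
$$N_v:=I-(L_v-L_0-\widetilde Z_v)\in\mathbb S_{\mathcal S},\qquad\|N_v-I\|_F\lesssim\tau .$$
Assumptions 2–4 therefore hold for $\tau\le c\rho$.

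*Step 4: the noise law.* Let $g,g'\in\mathbb R^b$ be jointly Gaussian, each standard, with $\mathbb Egg'^{\mathsf T}=M':=9\eta M(v)$. For small $\tau$, we have $\|M'\|\le1/2$. Let $h\sim\mathcal N(0,I_b)$ be independent of them. Using the identification of Step 1, define a vector $w$ by
$$w_R=\tfrac13\,gh^{\mathsf T},\qquad w_{K_+}=w_{K_-}=\tfrac13\,g'h^{\mathsf T},$$
with all other coordinates zero.

For $b\times b$ matrices $B,B'$,
$$\mathbb E\langle B,gh^{\mathsf T}\rangle\langle B',g'h^{\mathsf T}\rangle=\langle B,M'B'\rangle .$$
Hence $\operatorname{Cov}(w)=\Omega+\widetilde Z_v$, where $\Omega$ does not depend on $v$ and $\|\Omega\|\le2/9$.

Let $\epsilon$ be $w$ plus an independent centered Gaussian vector with covariance $I-\Omega-(L_v-L_0)\succeq0$. Then $\operatorname{Cov}(\epsilon)=N_v$. Draw $x\sim\mathcal N(0,L_v)$ independently. Since $\|g^{\mathsf T}Bh\|_{\psi_1}\lesssim\|B\|_F$ (Vershynin, 2018, Section 6.2), the model is sub-exponential.

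*Step 5: the information bound.* The observation is $w$ plus an independent $\mathcal N(0,I-\Omega+L_0)$ vector. Its law therefore depends on $v$ only through the law of $(g,g')$. By data processing and (3),
$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)\le-\tfrac12\log\det(I-M'M'^{\mathsf T})\le\|M'\|_F^2\le81\eta^2\tau^2/b .$$
Choose $2^{p-1}$ vectors $v$ in the ball of radius $\tau$, at mutual distance at least $\tau/2$. By Lemma 6(i), their projectors are $c\tau$-separated. Fano's bound applies when $n\eta^2\tau^2/b\le cp$. We may thus take $\tau=c\min\{\rho,\kappa p^{3/4}/\sqrt n\}$. ∎

## E A Dimension-Free Perturbation Bound

Put
$$E=S_y-\Sigma_y,\qquad G=\Psi_P(E),\qquad s=\|E\|_{(4)}+\|G\|_{(4)} .$$

**Lemma 7 (Linearization).** *Under Assumptions 2–4, there is an absolute $c_0>0$ such that, if $\rho\le c_0/\kappa$ and $s\le c_0/\kappa^2$, then for $T\ge2$,*
$$\|P_T-P\|\lesssim\|E\|+\|G\|+\kappa^2s^2+4^{-T}.$$

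*Proof.* Write $D_k=N_k-N$ and $\beta_k=\|D_k\|_{(4)}$. Suppose inductively that $\beta_k\le2c_0/\kappa$.

*Step 1: the subspace update.* We have $S_y-N_k=L+H$, where $H=E-D_k$ and $\|H\|\le1$. By Weyl's inequality, $P_k$ is well defined and $M=(L+H)P_k$ has norm at most one. The matrix $X=(I-P)P_k$ satisfies
$$LX=XM-(I-P)HP_k .$$
On the range of $X$, the eigenvalues of $L$ are at least $3$. Thus, in every unitarily invariant norm, $X$ is at most half as large as $HP_k$.

Put $\Delta=P_k-P=X-P(I-P_k)$. The last two matrices have the same singular values, so
$$\|\Delta\|\le\|H\|,\qquad f:=\|\Delta\|_4\le\|HP_k\|_4\le s+\beta_k.\tag{4}$$
For small $c_0$, this gives $\gamma(P_k)\ge\gamma(P)-2\|\Delta\|\ge\gamma(P)/2$.

*Step 2: the covariance update.* With $W=E-G$,
$$D_{k+1}-G=\Psi_{P_k}(L)+\Psi_{P_k}(W).$$
Since $LP=0$, we have $P_kLP_k=\Delta L\Delta$. By (2) and Hölder's inequality, the first term has Frobenius norm $O(\kappa f^2)$.

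Call the second term $Y$. The normal equations for $G$ say that $PWP$ is orthogonal to $\mathbb S_{\mathcal S}$. Those for $Y$ then give
$$\gamma(P_k)^2\|Y\|_F^2\le\langle Y,P_kWP_k-PWP\rangle=\langle Y,\Delta WP_k+PW\Delta\rangle\le2fs\|Y\|_F .$$
The last step uses $\|\Delta W\|_F\le\|\Delta\|_4\|W\|_{(4)}$, which holds because $\operatorname{rank}\Delta\le2m$. Therefore
$$\|D_{k+1}-G\|_F\le C(\kappa f^2+\kappa^2fs).\tag{5}$$

*Step 3: contraction.* For small $c_0$, the right side of (5) is at most $f/4$. Thus $\beta_{k+1}\le s+(s+\beta_k)/4\le2c_0/\kappa$, which closes the induction. Unrolling gives $f\le3s+4^{1-k}\beta_1$ at step $k$. Substituting in (5) at $k=T-1$ yields $\|D_T-G\|_F\lesssim\kappa^2s^2+4^{-T}$. The first inequality in (4) finishes the proof. ∎

## F Proof of Theorem 4

### F.1 Sub-Gaussian data

We use Talagrand's comparison theorem (Vershynin, 2018, Corollary 8.6.3). If a centered vector $z$ satisfies $\|\langle z,u\rangle\|_{\psi_2}\lesssim|u|$ for all $u$, then for every finite set $\mathcal T$,
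$$\mathbb E\max_{t\in\mathcal T}\langle t,z\rangle\lesssim\mathbb E\max_{t\in\mathcal T}\langle t,g\rangle,$$
where $g$ is standard Gaussian.

We claim no novelty for the next lemma. It combines the tensorization argument of Liu (2025) and van Handel (2025) with the entropic coupling of Hua et al. (2026). We include a proof for completeness.

**Lemma 8 (Gaussian coupling).** *If such a vector $z$ is finitely supported, it can be coupled with $g$ so that $z=C_1\mathbb E[g\mid z]$ and $\operatorname{Cov}(g\mid z)\preceq I$, where $C_1$ is absolute.*

*Proof.* Let $z$ have atoms $z_i$ with probabilities $p_i>0$. For vectors $u_i$ and scalars $a_i$, put
$$\bar a=\sum_ip_ia_i,\qquad\varphi(u,a)=\mathbb E\max_i(\langle u_i,g\rangle+a_i)-\bar a .$$
Fix $\nu>0$. Apply Talagrand's theorem to $k$ independent copies of $z$, with $\mathcal T$ the set of vectors $(u_{i_1},\dots,u_{i_k})$ for which $k^{-1}\sum_ta_{i_t}\ge\bar a-\nu$.

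The Gaussian maximum has mean at most $k(\varphi+\nu)$. The sequence of sampled atoms satisfies the constraint with probability tending to one, and all terms on the $z$ side are bounded. Dividing by $k$, and letting $k\to\infty$ and then $\nu\to0$, we obtain an absolute $C_1$ with
$$\sum_ip_i\langle u_i,z_i\rangle\le\tfrac12C_1\,\varphi(u,a).$$
Consequently,
$$\mathcal J(u,a):=\mathbb E\log\sum_ie^{\langle u_i,g\rangle+a_i}-\bar a-C_1^{-1}\sum_ip_i\langle u_i,z_i\rangle\ \ge\ \varphi(u,a)/2 .$$

The function $\mathcal J$ is unchanged by a common translation of all $(u_i,a_i)$. On the subspace $\sum_ip_i(u_i,a_i)=0$, the function $\varphi$ is continuous, positively homogeneous, and positive away from zero. Hence $\mathcal J$ attains its minimum.

At a minimizer, define probabilities $\pi_i(g)\propto e^{\langle u_i,g\rangle+a_i}$. Stationarity gives $\mathbb E\pi_i(g)=p_i$ and $\mathbb E[g\pi_i(g)]=p_iz_i/C_1$. Given $g$, choose $z=z_i$ with probability $\pi_i(g)$. The conditional density of $g$ is then proportional to $e^{-|g|^2/2}\pi_i(g)$, and $\log\pi_i$ is concave. By the inequality of Brascamp & Lieb (1976), such a density has covariance at most $I$. ∎

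**Lemma 9 (The linear term).** *In the sub-Gaussian class, for $\nu\ge1$ and $n\ge m\nu$,*
$$(\mathbb E\|G\|^\nu)^{1/\nu}\lesssim\kappa\sqrt{m\nu/n}.$$

*Proof.* Put $z=Ay\in\mathbb R^m$ and $\mathcal L(M)=\Psi_P(A^{\mathsf T}MA)$. Then $G=\mathcal L(S_z-\mathbb ES_z)$, and $\mathcal L$ has Frobenius-to-Frobenius norm at most $\sqrt2\kappa$.

Keep $\mathcal L$ fixed and approximate $z$ by its conditional expectations on increasing finite partitions. These retain the sub-Gaussian bound. By Fatou's lemma, we may assume that $z$ is finitely supported.

Apply Lemma 8 independently to each sample, and put $V_t=\operatorname{Cov}(g_t\mid z_t)$. Then
$$C_1^{-2}(S_z-\mathbb ES_z)=\mathbb E[S_g-I\mid z_1,\dots,z_n]-\frac1n\sum_t(V_t-\mathbb EV_t).\tag{6}$$

*The second term.* Since $0\preceq V_t\preceq I$, its Frobenius norm has mean at most $\sqrt{m/n}$ and bounded differences $\sqrt m/n$. By McDiarmid's inequality, this Frobenius norm is $O(\sqrt{m\nu/n})$ in $L^\nu$. Applying $\mathcal L$ gives the required bound.

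*The first term.* By Jensen's inequality, it suffices to bound $\mathcal L(S_g-S_{g'})$ for an independent Gaussian sample $g'$. Rotating $(g,g')$ to $(g\pm g')/\sqrt2$ shows that $S_g-S_{g'}$ has the law of $(\Gamma\Gamma'^{\mathsf T}+\Gamma'\Gamma^{\mathsf T})/n$, where $\Gamma,\Gamma'$ are independent $m\times n$ standard Gaussian matrices.

Given $\Gamma'$, the image under $\mathcal L$ is a centered Gaussian element of $\mathbb S_{\mathcal S}$ with covariance at most $\sigma^2\mathrm{Id}$, where $\sigma=2\sqrt2\kappa\|\Gamma'\|/n$. Adding an independent Gaussian and using Jensen's inequality bounds its norm moments by those of $\sigma W$, with $W$ standard Gaussian in $\mathbb S_{\mathcal S}$.

Injectivity of $\Phi$ limits the support in two ways. First, at most $m(m+1)$ rows meet $\mathcal S$, since there are at most $m(m+1)/2$ free parameters. Second, each row has at most $m$ supported entries. Indeed, if $a_i$ is column $i$ of $A$, the images of the parameters in row $i$ are independent elements of $\{a_iw^{\mathsf T}+wa_i^{\mathsf T}:w\in\mathbb R^m\}$.

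Bandeira & van Handel (2016, Theorem 1.1) show that a symmetric $k\times k$ matrix with independent $\mathcal N(0,b_{ij}^2)$ entries on and above the diagonal has expected norm
$$\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log k}.$$
Thus $\mathbb E\|W\|\lesssim\sqrt m$. By Gaussian concentration for $\|W\|$ and $\|\Gamma'\|$, the first term contributes at most
$$C\kappa(\sqrt n+\sqrt m+\sqrt\nu)(\sqrt m+\sqrt\nu)/n\lesssim\kappa\sqrt{(m+\nu)/n}.$$
Since $m+\nu\le2m\nu$, the lemma follows. ∎

*Proof of Theorem 4(i).* Put $\varepsilon_n=\sqrt{(d+\kappa^2m\ell)/n}$. Lemma 9 with $\nu=\ell+1$ and Markov's inequality give $\|G\|\lesssim\varepsilon_n$ with probability at least $1-\delta/2$. The standard covariance bound (Vershynin, 2018, Section 4.7) gives $\|E\|\lesssim\sqrt{(d+\ell)/n}\le\varepsilon_n$ with the same probability.

On both events, $s\lesssim m^{1/4}\varepsilon_n$. The sample-size condition makes $\kappa^2\sqrt m\,\varepsilon_n$ small, so $s\le c_0/\kappa^2$ and $\kappa^2s^2\lesssim\varepsilon_n$. Lemma 7 completes the proof. ∎

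**Remark 1 (Gaussian data).** If $y$ is Gaussian, write $z=\operatorname{Cov}(z)^{1/2}g$ and absorb the bounded matrix $\operatorname{Cov}(z)^{1/2}$ into $\mathcal L$. Only the Gaussian estimate for the first term of (6) is then needed. Under the conditions of Theorem 4(i), the error is $O\big(\sqrt{(d+\kappa^2(m+\ell))/n}\big)$. The product $m\ell$ in Theorem 1 is therefore a non-Gaussian effect.

### F.2 Sub-exponential data

**Lemma 10 (A fourth-moment bound).** *In the sub-exponential class, let $\mathcal L$ be a linear map on symmetric $d\times d$ matrices that does not increase the Frobenius norm. If $n\ge d$, then $\mathbb E\|\mathcal L(E)\|_4^4\lesssim d^3/n^2$.*

*Proof.* Put $X=\mathcal L(yy^{\mathsf T}-\Sigma_y)$, and let primes denote independent copies. Expanding the fourth power of the sum and using $\operatorname{tr}(XX'XX')\le\operatorname{tr}(X^2X'^2)$ gives
$$\mathbb E\|\mathcal L(E)\|_4^4\le n^{-3}\,\mathbb E\|X\|_F^4+3n^{-2}\|\mathbb EX^2\|_F^2 .$$
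The coordinates of $y$ have bounded eighth moments, so $\mathbb E\|X\|_F^4\lesssim\mathbb E|y|^8\lesssim d^4$.

Let $\mathcal Q$ be the covariance operator of $yy^{\mathsf T}$. It is positive semidefinite and dominated by the second-moment operator. Hence
$$\|\mathcal Q\|_{\rm HS}^2\le\mathbb E\langle y,y'\rangle^4\lesssim\mathbb E|y'|^4\lesssim d^2 .$$
For symmetric $B$ with $\|B\|_F=1$, the operator $\mathcal B:M\mapsto(BM+MB)/2$ has Hilbert–Schmidt norm at most $\sqrt d$. Therefore
$$\operatorname{tr}(B\,\mathbb EX^2)=\langle\mathcal L\mathcal Q\mathcal L^*,\mathcal B\rangle_{\rm HS}\lesssim d^{3/2}.$$
Taking the supremum over $B$ gives $\|\mathbb EX^2\|_F^2\lesssim d^3$, which proves the lemma. ∎

*Proof of Theorem 4(ii).* Apply Lemma 10 to the identity and to $\Psi_P/(\sqrt2\kappa)$. By Markov's inequality, $s\lesssim\kappa d^{3/4}/\sqrt n$ with probability at least $7/8$. The sample-size condition then gives $s\le c_0/\kappa^2$. By Lemma 7,
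$$\|P_T-P\|\lesssim s+\kappa^2s^2+4^{-T}\lesssim\kappa d^{3/4}/\sqrt n .\qquad∎$$
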